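\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\MP}{\mathrm{MP}}
\newcommand{\MPA}{\mathrm{MPA}}
\newcommand{\mMPA}{\mathrm{mMPA}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Sharp Limits on the Savings from Deconvolution\\ and Risk Scores in Quantitative Mini-Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a quantitative assay, a positive pool can be resolved by retesting all of its members (mini-pooling, MP), by retesting them one at a time and subtracting each result from the pool total (MPA), or by doing so in the order of a risk score (mMPA). Liu et al.\ (2020) proved that each of these methods costs no more than the one before it. We determine exactly how large the saving over MP can be, for an error-free assay, randomly formed pools of independent and identically distributed specimens, and each method run at its own best pool size. For every load distribution, MPA needs on average at least $\frac12\sqrt{3-2\log2}=0.635\ldots$ times as many assays as MP, and this constant is best possible. For mMPA we find the best constant as a function of the lift $\Lambda$ of the score, which is the largest factor by which selecting top scores raises the probability of an elevated load. The constant is $\sqrt{2\Lambda+1-2\log2}/(2\Lambda)$ for $\Lambda\le\frac32+\log2$. Beyond that point it is $1/\{\Lambda D(1/\Lambda)\}$, where $D$ is Dorfman's optimal cost function. We also obtain the best constant under any continuous concave bound on the score's gain curves, in the limit where the cost of MP tends to zero. Finally, the fixed order of mMPA is optimal among all adaptive orders of individual retests under likelihood ratio ordering. Under stochastic ordering alone, it can be beaten by an unbounded factor.
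\end{abstract}

\section{Introduction}\label{sec:intro}

The two-stage procedure of \citet{Dorfman1943}, also called mini-pooling (MP), assays a mixture of $K$ specimens and retests all of them if the mixture is positive. For a binary condition of small prevalence $p$, the best pool size gives about $2\sqrt p$ assays per individual; \citet{Samuels1978} found that pool size exactly. Retesting sequentially, as proposed by \citet{Sterrett1957}, lowers the cost to about $\sqrt{2p}$. Covariates can lower it further by suggesting whom to retest first \citep{Bilder2010}.

A quantitative assay reports a load $V\ge0$, and a failure is a load above a cutoff $C$. Viral load monitoring of HIV treatment is the main example. The reading of a pool gives the total load of its members. \citet{May2010} used this in mini-pooling with algorithm (MPA), which subtracts each individual result from the total and stops once the remainder is at most $C$. Marker-assisted MPA (mMPA), due to \citet{Liu2017}, performs the retests in decreasing order of a risk score. Earlier work on additive readings includes the hierarchical search procedures of \citet{Arnold1977} and the Dorfman-type procedures of \citet{Pfeifer1978}, in whose model non-defective items contribute zero.

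The closest work to ours is \citet{Liu2020}. Writing $\phi(K)$ for the expected number of assays per individual, they proved that
\begin{equation}\label{eq:source}
\frac{1+Kp-p^K}{K}\le\phi_\mMPA(K)\le\phi_\MPA(K)\le\phi_\MP(K)
\end{equation}
whenever the load increases stochastically with the score. These inequalities rank the methods but leave the size of the saving open. The leftmost term allows for a perfect score and ignores loads below the cutoff, so its infimum over $K$ can be arbitrarily small relative to the cost of MP. The binary theory does not settle the question either, because loads below the cutoff accumulate and can make a pool positive.

We prove the sharp converse of \eqref{eq:source} in the same model, with each method at its own best pool size. First, MPA never saves more than $36.5\%$ of the assays used by MP. The exact limit, $1-\frac12\sqrt{3-2\log2}$, exceeds the low-prevalence saving $1-1/\sqrt2\approx29.3\%$ of the binary case. Second, we find the exact limit for mMPA under any bound $\Lambda$ on the lift of the score. It holds at all prevalences, and the extremal population changes type at $\Lambda=\frac32+\log2$. Third, when a bound on the whole gain curve of the score is given, we find the exact limit as the cost of MP tends to zero. Fourth, we show that likelihood ratio ordering makes the order used by mMPA optimal, whereas the stochastic ordering behind \eqref{eq:source} does not. The lower bounds build on a monotonicity property of convolutions from reliability theory \citep{Esary1973}.

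Sections~\ref{sec:notation} and~\ref{sec:rules} set up the model and the procedures. Section~\ref{sec:bounds} states the lower bounds and describes the extremal populations, and Section~\ref{sec:adaptive} treats adaptive orders. Numerical illustrations and a discussion follow in Sections~\ref{sec:illus} and~\ref{sec:discussion}. All proofs are in the Appendix.

\section{Notations and definitions}\label{sec:notation}

\subsection{Notations}

A \emph{population} is the joint law of a load $V\in[0,\infty)$ and a real risk score $S$, with $\Pr(V>0)>0$. The cutoff $C>0$ is fixed, and $p=\Pr(V>C)$. A pool consists of $K\ge2$ independent copies $(V_i,S_i)$, and all assays are exact. Logarithms are natural. Put
\[
G(j)=\Pr(V_1+\dots+V_j>C),\qquad G_2(j)=G(j)\,\mathbf 1(j\ge2).
\]
Dorfman's optimal cost for a binary condition of prevalence $q\in[0,1]$ is
\[
D(q)=\inf_{k\ge1}\Big\{\frac1k+1-(1-q)^k\Big\},
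\]
where $k$ ranges over the integers. As an infimum of concave nondecreasing functions, $D$ is concave and nondecreasing. We have $D(0)=0$ and $D\le1$. Also $D(q)=1$ for $q\ge1/3$, because $k(2/3)^k<1$ for all $k$.

A population is \emph{stochastically ordered} if $\Pr(V>v\mid S=s)$ is nondecreasing in $s$ for every $v$. This is the assumption of \citet{Liu2020}. It is \emph{likelihood ratio ordered} if the laws of $V$ given $S=s$ have densities $f_s$, with respect to a common $\sigma$-finite measure, such that
\begin{equation}\label{eq:lr}
f_s(v)f_{s'}(v')\ge f_s(v')f_{s'}(v)\qquad(s\ge s',\ v\ge v').
\end{equation}
The second property implies the first. The lower bounds in Section~\ref{sec:bounds} assume neither.

\subsection{Definition of Lift}

Let $U$ be the population rank of $S$, counted from the top, with ties broken at random. That is, $U=1-F_S(S)+\xi\{F_S(S)-F_S(S-)\}$, where $F_S$ is the distribution function of $S$ and $\xi$ is an independent uniform variable. Then $U$ is uniform on $[0,1]$, and $\{U\le u\}$ is the highest-risk fraction $u$ of the population.

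\begin{defn}\label{def:lift}
For a level $v\in[0,C]$ with $\Pr(V>v)>0$, the \emph{gain curve} at $v$ is $u\mapsto\Pr(U\le u\mid V>v)$. The \emph{lift} of the score is the supremum of
\[
\frac{\Pr(V>v\mid U\le u)}{\Pr(V>v)}
\]
over all such $v$ and all $u\in(0,1]$.
\end{defn}

Thus the lift is at most $\Lambda$ exactly when all gain curves lie below $\min(\Lambda u,1)$. The lift is at least one, and it equals one for a score independent of the load.

\section{Formulation of Retesting Rules}\label{sec:rules}

After the pool has been assayed, its total load is known. A \emph{retesting rule} assays the members one at a time. It may choose the next member using the scores, the total, all earlier results, and independent randomness. It stops when the untested members have total load at most $C$, or when only one is left. In any other situation the readings leave some status undetermined, since the whole remainder could belong to any untested member. If the rule makes $N$ retests, its cost is $\phi=(1+\E N)/K$.

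The mMPA rule retests in increasing order of $U_i$. Let $T_{[j]}$ be the total load of the members in positions $j,\dots,K$ of that order. MPA is mMPA with a constant score. The three costs are
\begin{gather*}
\phi_\MP(K)=\frac1K+G(K),\qquad
\phi_\MPA(K)=\frac1K\Big\{1+\sum_{j=2}^KG(j)\Big\},\\
\phi_\mMPA(K)=\frac1K\Big\{1+\sum_{j=1}^{K-1}\Pr(T_{[j]}>C)\Big\}.
\end{gather*}
For each method write $\phi^*=\inf_{K\ge2}\phi(K)$, and abbreviate
\[
m=\phi^*_\MP .
\]
Since $G(K)\to1$, we have $0<m\le1$.

A comparison at a common pool size would mostly measure how badly that size suits MP. For example, if $V\equiv C/(K-1)$, then $\phi_\MPA(K)/\phi_\MP(K)=2/(K+1)$, although MP with pools of size $K-1$ needs no retests. We therefore compare the optimized costs.

\section{Sharp Bounds on Test Efficiencies}\label{sec:bounds}

\subsection{MP procedure}

If no pool size brings the cost of MP below $m$, then pools must often be positive. The first result makes this quantitative for all pool sizes at once. Put
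\[
\rho=m^2/4,\qquad g_j=1-(1-\rho)^j,\qquad a=\log2-\tfrac12=0.1931\ldots
\]

\begin{prop}\label{prop:envelope}
In every population, $G_2(j)\ge(m-1/j)_+$ for all $j\ge1$, and $G_2(j)\ge g_j$ for all $j\ge2/m$. Moreover, for every $n\ge1$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^nG_2(j)\ge\sum_{j=1}^ng_j-a-\frac{3\rho}8 .
\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:envelope}. Large pools are thus positive at least as often as for a binary condition of prevalence $\rho$. Small pools may be positive less often, and \eqref{eq:sum} bounds the total shortfall.

\subsection{Arbitrary retesting rules}

The next bound needs no assumption on the score.

\begin{prop}\label{prop:any}
In every population, a retesting rule with any pool size and cost $\phi$ satisfies $\phi^*_\MP\le D(\phi)$.
\end{prop}

See Appendix~\ref{app:any}. This bound cannot be improved. Take
\begin{equation}\label{eq:perfect}
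V=2CZ,\qquad S=Z,\qquad Z\sim\mathrm{Bernoulli}(q).
\end{equation}
Here the score identifies the failures and has lift $1/q$. The cost of mMPA is $(1+Kq-q^K)/K$, so $\phi^*_\mMPA=q$, while $\phi^*_\MP=D(q)$.

\subsection{MPA and mMPA procedures}

Call $R:[0,1]\to[0,1]$ a \emph{gain bound} if it is continuous and concave with $R(0)=0$ and $R(1)=1$. A population \emph{obeys} $R$ if all of its gain curves lie below $R$. Removing the highest-risk fraction $u$ of such a population is no more effective than removing each specimen independently with probability $R(u)$. This gives the following inequality, proved in Appendix~\ref{app:thin}.

\begin{prop}\label{prop:thin}
If a population obeys the gain bound $R$, then
\begin{equation}\label{eq:thin}
\phi_\mMPA(K)\ge\frac{1+G(K)}K+\int_0^1\E\,G_2\big\{\Bin(K-1,\,1-R(u))\big\}\,du ,
\end{equation}
where $\Bin$ denotes a binomial variable. In particular, if the lift is at most $\Lambda$, then
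\begin{equation}\label{eq:liftbound}
K\phi_\mMPA(K)\ge1+G(K)+\frac1\Lambda\sum_{j=2}^{K-1}G(j).
\end{equation}
\end{prop}

Together, the three propositions yield the main result. For $\Lambda\ge1$ define
\[
\gamma(\Lambda)=\frac{\sqrt{2\Lambda+1-2\log2}}{2\Lambda},\qquad
c(\Lambda)=
\begin{cases}
\gamma(\Lambda), & \Lambda\le\frac32+\log2,\\[4pt]
\dfrac1{\Lambda D(1/\Lambda)}, & \Lambda>\frac32+\log2 .
\end{cases}
\]

\begin{thm}\label{thm:main}
In every population whose score has lift at most $\Lambda$,
\begin{equation}\label{eq:min}
\phi^*_\mMPA\ge\min\big\{\gamma(\Lambda)\,\phi^*_\MP,\ 1/\Lambda\big\}
\end{equation}
and
\begin{equation}\label{eq:main}
\phi^*_\mMPA\ge c(\Lambda)\,\phi^*_\MP .
\end{equation}
For each $\Lambda\ge1$ the constant $c(\Lambda)$ is best possible, even among likelihood ratio ordered populations.
\end{thm}

Appendix~\ref{app:main} contains the proof. For $\Lambda=1$ the extremal populations have a score independent of the load, so the theorem also settles the case without markers.

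\begin{cor}\label{cor:mpa}
For every load distribution,
\[
\phi^*_\MPA\ge\tfrac12\sqrt{3-2\log2}\;\phi^*_\MP ,
\]
and the constant $\frac12\sqrt{3-2\log2}=0.6351\ldots$ cannot be increased.
\end{cor}

\subsection{mMPA with a Prescribed Gain Bound}

The lift can be large for a score that is informative only at its extreme values. A gain bound describes such a score more accurately. Define
\[
\psi(y)=\begin{cases}0,&0\le y\le1,\\ 1-1/y,&1\le y\le2,\\ y/4,&y\ge2,\end{cases}
\qquad
\Gamma(R)=\inf_{x>0}\Big[\frac1x+\int_0^1\psi\big\{x(1-R(u))\big\}\,du\Big].
\]

\begin{thm}\label{thm:gain}
Fix a gain bound $R$. Let $c_R(\eta)$ be the infimum of $\phi^*_\mMPA/\phi^*_\MP$ over populations that obey $R$ and have $\phi^*_\MP\le\eta$. Then $c_R(\eta)\to\Gamma(R)$ as $\eta\downarrow0$. The limit is the same if only likelihood ratio ordered populations are allowed.
\end{thm}

The proof and the extremal populations are given in Appendix~\ref{app:gain}. These populations also supply the first branch of $c(\Lambda)$, while \eqref{eq:perfect} supplies the second. Their nonzero loads are mostly a small background level, with rare \emph{blips} that are large but still below the cutoff. A blip makes a pool positive only when enough background accompanies it. The blip sizes are chosen so that MP costs about $m$ at every pool size between $1/m$ and $2/m$. Sequential retesting then has two ways to finish: it can find the blip, or it can remove enough background for the remainder to fall below $C$.

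\section{Comparison of mMPA with Adaptive Retesting Orders}\label{sec:adaptive}

The order used by mMPA is fixed before the pool is assayed. A general retesting rule may revise the order after every reading. Whether this helps depends on how the score and the load are associated.

\begin{thm}\label{thm:order}
\emph{(a)} In a likelihood ratio ordered population, mMPA has the smallest cost of all retesting rules at every pool size. For such populations the lower bounds of Theorem~\ref{thm:main} therefore hold for every retesting rule.

\emph{(b)} For each $p\in(0,1)$ there is a stochastically ordered population with prevalence $p$ and lift one in which $\phi^*_\mMPA\ge\gamma(1)D(p)$, while another retesting rule has cost $(1+Kp-p^K)/K$ at every pool size $K$.
\end{thm}

See Appendix~\ref{app:order}. Part (a) rests on the standard interchange argument for the likelihood ratio order \citep{Shanthikumar1991}. In part (b) the score is independent of failure status, yet the adaptive rule attains the lower bound in \eqref{eq:source}. Its optimized cost is $p$, against order $\sqrt p$ for mMPA, so the ratio is unbounded as $p\to0$.

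\section{Illustrations}\label{sec:illus}

\subsection{Numerical Examples}

Table~\ref{tab:c} lists some values of the best constant. By Theorem~\ref{thm:main}, mMPA can halve the cost of MP only if the lift exceeds $1.78$. A tenfold reduction requires a lift above $27$.

\begin{table}[ht]
\centering
\caption{The best constant in \eqref{eq:main} and the corresponding limit on the saving over MP.}\label{tab:c}
\begin{tabular}{lccccccc}
\hline
Lift $\Lambda$ & 1 & 1.5 & 2 & 3 & 5 & 10 & 100\\
\hline
$c(\Lambda)$ & 0.635 & 0.539 & 0.475 & 0.333 & 0.244 & 0.168 & 0.051\\
Limit on saving (\%) & 36.5 & 46.1 & 52.5 & 66.7 & 75.6 & 83.2 & 94.9\\
\hline
\end{tabular}
\end{table}

The effect of blips is already visible with two load values. Let $C=1000$, and let $V$ equal $50$ with probability $0.99$ and $780$ with probability $0.01$. A pool of size at most $5$ is positive only if it contains two or more blips, whereas $G(j)=1-0.99^j$ for $6\le j\le20$. The best pool sizes are $11$ for MP and $14$ for MPA, with costs $0.1956$ and $0.1328$. The saving is $32.1\%$. For a binary condition of prevalence $0.01$, MP has the same optimized cost and the saving is $27.2\%$.

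\subsection{Application to HIV Treatment Monitoring}

For a cohort of 597 patients, \citet{Liu2020} estimated optimized costs of $0.846$ for MP, $0.628$ for MPA, and $0.549$ for mMPA with a composite CD4 score. The estimated saving from MPA is thus $25.8\%$, about seven tenths of the limit in Corollary~\ref{cor:mpa}. The corollary applies equally to a clinic with a lower failure rate or a different cutoff. A saving there of more than $36.5\%$ over a well-tuned MP would require an informative score or a different pooling design.

\section{Discussion}\label{sec:discussion}

Once pool sizes are tuned, subtraction alone improves on MP by a bounded factor. A risk score used in a fixed order can raise this factor to $1/c(\Lambda)$ and no further, and $1/c(\Lambda)\sim2\sqrt\Lambda$ for large $\Lambda$. These limits can be weighed against the longer turnaround of sequential retesting before any load distribution has been estimated.

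The results concern exact assays, pools formed without regard to the scores, and individual retests. They do not cover pools sorted by score, overlapping pools, or assays of sub-pools. The example in Theorem~\ref{thm:order}(b) uses exact readings to identify the failures. The populations that approach the first branch of $c(\Lambda)$ contain no failures, so a larger constant may hold when the prevalence is prescribed. For a general gain bound, we have determined the best constant only in the limit $\phi^*_\MP\to0$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:envelope}}\label{app:envelope}

We use the following result of \citet{Esary1973}. If $F_j$ is the distribution function of a sum of $j$ independent, identically distributed nonnegative variables, then $F_j(x)^{1/j}$ is nonincreasing in $j$ for each $x\ge0$. We recall its short inductive proof. Put $F_0=1$ on $[0,\infty)$, and suppose that $F_j^{(j-1)/j}\le F_{j-1}$ there, which is trivial for $j=1$. Then
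\[
F_{j+1}(x)=\int_{[0,x]}F_j(x-y)\,dF_1(y)
\le F_j(x)^{1/j}\int_{[0,x]}F_{j-1}(x-y)\,dF_1(y)=F_j(x)^{(j+1)/j}.
\]

\begin{proof}
The first bound follows from the definition of $m$ when $j\ge2$, and from $m\le1$ when $j=1$.

For the second, put $t=2/m=\rho^{-1/2}\ge2$, $k=\lceil t\rceil$ and $\delta=k-t\in[0,1)$. Then
\[
G(k)\ge m-\frac1k=\rho k-\frac{\rho\delta^2}k .
\]
Since $(k-2)\rho\le(t-1)/t^2\le1/4$, Bonferroni's inequality gives
\[
\rho k-g_k\ge\binom k2\rho^2-\binom k3\rho^3\ge\frac{k(k-1)\rho^2}4 .
\]
Now $\delta t=\delta(k-\delta)\le k-1$, so $\delta^2\le\rho(k-1)^2\le\rho k^2(k-1)/4$. Hence $G(k)\ge g_k$. For $j\ge k$, the result quoted above yields
\[
1-G(j)\le\{1-G(k)\}^{j/k}\le(1-\rho)^j .
\]

To prove \eqref{eq:sum}, let $e(s)=\rho s-(m-1/s)_+$ for $0<s\le t$, and let $e(s)=0$ for $s=0$ and for $s>t$. This function is continuous and nonnegative. The first two bounds and $g_j\le\rho j$ show that $g_j-G_2(j)\le e(j)$ for all $j\ge1$. Also
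\[
\int_0^\infty e(s)\,ds=\frac12-\int_{t/2}^t\Big(\frac2t-\frac1s\Big)ds=a .
\]
The error formula for the trapezoidal rule reads
\[
\sum_{j\ge1}e(j)-\int_0^\infty e(s)\,ds=\int_0^\infty w(s)\,de'(s),
\qquad w(s)=\tfrac12(s-\lfloor s\rfloor)(1-s+\lfloor s\rfloor)\in[0,\tfrac18].
\]
The derivative $e'$ equals $\rho$ on $(0,t/2)$ and drops to $-3\rho$ at $t/2$. It then increases to $0$ at $t$ and stays there. Its total increase is $3\rho$, so $\sum_je(j)\le a+3\rho/8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:any}}\label{app:any}

\begin{proof}
Since $m\le1$, we may assume that $D(\phi)<1$. Then
\[
1-D(\phi)=\sup_k\frac{k(1-\phi)^k-1}k>0 .
\]
The numerator is largest at $k=\lfloor1/\phi\rfloor$ and is negative at $k=1$. The supremum is therefore attained at some $k$ with $2\le k\le1/\phi$. If the rule has pool size $K$, then $\phi\ge1/K$, so $k\le K$.

Run the rule, and independently choose $k$ of the $K$ members uniformly at random. If none of them was retested, then at least two members were left untested. The rule must then have stopped with a remainder of at most $C$, so the chosen members have total load at most $C$. Consequently
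\[
1-G(k)\ge\E\,h(N),\qquad h(x)=\prod_{i=0}^{k-1}\Big(1-\frac x{K-i}\Big)_+ .
\]
The function $h$ is convex, being a product of nonnegative, nonincreasing convex functions. For $i<k$ we have $\E N=K\phi-1\le(K-i)\phi$. Jensen's inequality gives $1-G(k)\ge(1-\phi)^k$, and so $m\le1/k+G(k)\le D(\phi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:thin}}\label{app:thin}

\begin{proof}
The sum $\sum_{j=2}^{K-1}\mathbf 1(T_{[j]}>C)$ counts the members whose successors in the retesting order number at least two and have total load above $C$. Consider $K-1$ independent specimens, and let $E_u$ be the event that those with $U_i>u$ number at least two and have total load above $C$. Conditioning on the rank of one member gives
\begin{equation}\label{eq:exact}
\phi_\mMPA(K)=\frac{1+G(K)}K+\int_0^1\Pr(E_u)\,du .
\end{equation}

Replace every load above $C$ by $2C$. This changes neither $G$ nor $E_u$. Fix $u$ and put $\theta=1-R(u)$. Let $Y_i=V_i$ if $U_i>u$, and $Y_i=-1$ otherwise. Let $Y_i'$ be independent variables that equal a copy of $V$ with probability $\theta$, and $-1$ otherwise. For $-1\le v<0$, concavity of $R$ gives $\Pr(Y_i>v)=1-u\ge\theta$. For $v\ge0$, the gain bound at level $\min(v,C)$ gives $\Pr(Y_i>v)\ge\theta\Pr(V>v)$. Thus $Y_i$ is stochastically larger than $Y_i'$.

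The event $E_u$ says that at least two $Y_i$ are nonnegative and $\sum_i(Y_i)_+>C$. It is increasing in each $Y_i$. Its probability is therefore at least that of the same event for the $Y_i'$, which is $\E\,G_2\{\Bin(K-1,\theta)\}$. This proves \eqref{eq:thin}.

For \eqref{eq:liftbound}, take $R(u)=\min(\Lambda u,1)$ and use
\[
\int_0^{1/\Lambda}\Pr\{\Bin(K-1,1-\Lambda u)=j\}\,du=\frac1{\Lambda K}\qquad(0\le j\le K-1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{An auxiliary inequality}

Let $K\ge4$ and $5/(2K^2)\le\rho<1$. Put $g=1-(1-\rho)^K$ and $\Delta=K\rho-g$. We claim that
\begin{equation}\label{eq:aux}
\Delta\ge1-\sqrt{1-g^2}.
\end{equation}

\begin{proof}
Since $\rho=1-(1-g)^{1/K}$, the binomial series gives $\Delta=\sum_{n\ge2}\alpha_ng^n$ and $1-\sqrt{1-g^2}=\sum_{n\ge1}\beta_ng^{2n}$, where
\[
\alpha_n=\frac1{n!}\prod_{i=1}^{n-1}\Big(i-\frac1K\Big),\qquad
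\beta_n=\frac1{2\,n!}\prod_{i=1}^{n-1}\Big(i-\frac12\Big).
\]
For $K\ge4$ we have $\alpha_4\ge231/1536>1/8=\beta_2$ and
\[
\frac{\alpha_{2n+2}}{\alpha_{2n}}\ge\frac{(2n-\frac14)(2n+\frac34)}{(2n+1)(2n+2)}\ge\frac{2n-1}{2n+2}=\frac{\beta_{n+1}}{\beta_n}.
\]
Hence $\alpha_{2n}\ge\beta_n$ for all $n\ge2$. It follows that
\[
\frac{\Delta-1+\sqrt{1-g^2}}{g^2}=-\frac1{2K}+\alpha_3g+\cdots,
\]
where all omitted coefficients are nonnegative. This expression increases with $g$, and hence with $\rho$. So it suffices to take $\rho=5/(2K^2)$.

For $K\ge6$, Bonferroni's inequality gives $g\ge\frac5{2K}(1-\frac5{4K})$, and therefore
\[
2K\alpha_3g\ge\frac56\Big(1-\frac1K\Big)\Big(2-\frac1K\Big)\Big(1-\frac5{4K}\Big)\ge\frac{5225}{5184}>1 .
\]
For $K=4$ we have $g=1-(27/32)^4$, and the two sides of \eqref{eq:aux} are $0.1318\ldots$ and $0.1300\ldots$. For $K=5$ we have $g=0.40951$, and they are $0.09049$ and $0.0876\ldots$.
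\end{proof}

\subsubsection{The lower bound \eqref{eq:min}}

\begin{proof}
Let $\rho=m^2/4\le1/4$ as before. Put $b=\Lambda-a$, so that $\Lambda\gamma(\Lambda)m=\sqrt{2b\rho}$, and let $z=\min(\sqrt{2b\rho},1)$. By \eqref{eq:liftbound}, it suffices to show for every $K\ge2$ that
\[
H:=\Lambda+\Lambda G(K)+\sum_{j=2}^{K-1}G(j)\ge Kz .
\]

\emph{Case 1: $\rho K^2\le5/2$.} Use $\Lambda\ge1$, then \eqref{eq:sum} with $n=K$, and then $g_j\ge\rho j-\binom j2\rho^2$. This gives
\begin{align*}
H&\ge b+\frac{\rho K(K+1)}2-\frac{\rho^2K(K^2-1)}6-\frac{3\rho}8\\
&\ge b+\frac{\rho K^2}2+\rho\Big\{\frac K2-\frac{5(K^2-1)}{12K}-\frac38\Big\}
=b+\frac{\rho K^2}2+\frac{\rho(K-2)(2K-5)}{24K}.
\end{align*}
The last term is nonnegative because $K$ is an integer. Hence $H\ge b+\rho K^2/2\ge K\sqrt{2b\rho}\ge Kz$.

\emph{Case 2: $\rho K^2>5/2$.} Now $K>2/m$ and $K\ge4$. Write $g=g_K$ and $\Delta=K\rho-g=\rho\sum_{j=1}^{K-1}g_j$. Proposition~\ref{prop:envelope} gives $G(K)\ge g$. Since $g\ge g_3\ge2\rho$ and $2a>3/8$, we also have $ag\ge3\rho/8$. By \eqref{eq:sum} with $n=K-1$,
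\[
H\ge\Lambda(1+g)+\frac\Delta\rho-a-\frac{3\rho}8\ge b(1+g)+\frac\Delta\rho .
\]
As $b\rho\ge z^2/2$ and $K\rho=\Delta+g$, it follows that
\[
\rho(H-Kz)\ge\frac{1+g}2z^2-(\Delta+g)z+\Delta .
\]
The right side is nondecreasing in $\Delta$ because $z\le1$. By \eqref{eq:aux}, we may replace $\Delta$ by $\Delta_0=1-\sqrt{1-g^2}$. The resulting quadratic in $z$ has discriminant
\[
(\Delta_0+g)^2-2(1+g)\Delta_0=(1-\Delta_0)^2-(1-g^2)=0,
\]
so it is nonnegative. Thus $H\ge Kz$.
\end{proof}

\subsubsection{The lower bound \eqref{eq:main}}

\begin{proof}
Put $q=1/\Lambda$, and let $\phi=\phi_\mMPA(K)$. By \eqref{eq:min}, either $\phi\ge\gamma(\Lambda)m$ or $\phi\ge q$. In the second case, Proposition~\ref{prop:any} and the concavity of $D$ give $\phi/m\ge\phi/D(\phi)\ge q/D(q)$. Therefore
\[
\phi^*_\mMPA/m\ge\min\{\gamma(\Lambda),\,q/D(q)\}.
\]

It remains to identify this minimum with $c(\Lambda)$. Put $\omega=\sqrt{2/(\Lambda-a)}$, so that $\gamma(\Lambda)=q/\omega$. The minimum is then $q/\max\{\omega,D(q)\}$. If $\Lambda\le2+a=\frac32+\log2$, then $\omega\ge1\ge D(q)$, as required.

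For $\Lambda>2+a$ we have $\omega<1$, and we must show that $D(q)\ge\omega$. If $\Lambda\le4$, then concavity gives $D(q)\ge\min(1,3q)$, and $3q\ge\omega$ because $9(\Lambda-a)\ge2\Lambda^2$ on $[2,4]$. If $\Lambda>4$, then $\omega<0.73$, so $1-e^{-2\omega}\ge\omega$. By concavity, $1-e^{-x}\ge\min(\omega,x/2)$ for all $x\ge0$. Moreover,
\[
-\log(1-q)\ge\frac q{1-q/2}\ge\frac q{1-aq}=\frac{\omega^2}2 .
\]
For every $k\ge1$ this gives $1/k+1-(1-q)^k\ge1/k+\min(\omega,k\omega^2/4)\ge\omega$.
\end{proof}

\subsubsection{Sharpness}

\begin{proof}
The population \eqref{eq:perfect} with $q=1/\Lambda$ is likelihood ratio ordered, has lift $\Lambda$, and attains the ratio $q/D(q)$.

For the other branch, take $R(u)=\min(\Lambda u,1)$ in Theorem~\ref{thm:gain}, whose proof does not use Theorem~\ref{thm:main}. For $x\ge2$ we have $\int_0^x\psi(y)\,dy=x^2/8-a$. Hence
\[
\Gamma(R)\le\frac1x+\frac{x^2/8-a}{\Lambda x}.
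\]
At $x=\sqrt{8(\Lambda-a)}>2$, the right side equals $\gamma(\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}

Throughout, write $\theta=1-R(u)$ and set $\psi(\infty)=\infty$.

\subsubsection{Lower bound}

\begin{proof}
Take any sequence of populations obeying $R$ with $m\to0$, and any sequence of pool sizes $K$. After passing to a subsequence, we may assume that $mK\to x\in[0,\infty]$. If $x=0$, then $\phi_\mMPA(K)/m\ge1/(mK)\to\infty$. So assume $x>0$.

Whenever $mj\to y\in(0,\infty]$, Proposition~\ref{prop:envelope} gives $\liminf G_2(j)/m\ge\psi(y)$. Indeed, its first bound covers $y\le2$, its second covers $2<y<\infty$, and monotonicity of $G_2$ covers $y=\infty$. For each $u$ with $\theta>0$, the variable $m\,\Bin(K-1,\theta)$ tends to $x\theta$ in probability. Fatou's lemma and \eqref{eq:thin} give
\[
\liminf\frac{\phi_\mMPA(K)}m\ge\frac1x+\int_{\{u:\,\theta>0\}}\psi(x\theta)\,du .
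\]
For finite $x$ the right side is at least $\Gamma(R)$. For $x=\infty$ it is infinite, because $\theta>0$ for $u$ near zero.
\end{proof}

\subsubsection{Extremal populations}

\begin{proof}
Fix $x>0$. It suffices to construct likelihood ratio ordered populations that obey $R$, have $m\to0$, and satisfy
\begin{equation}\label{eq:target}
\limsup\frac{\phi^*_\mMPA}m\le\frac1x+\int_0^1\psi(x\theta)\,du .
\end{equation}
We may assume that $\Lambda:=R'(0+)$ is finite. Otherwise, apply the construction to the smaller gain bounds $\min\{R(u),nu\}$, and let $n\to\infty$ using dominated convergence.

Choose $A>\max(x,2)$. Let $X$ have the continuous distribution function $4(y-1)/y^2$ on $[1,2]$, so that
\[
\tfrac y4\Pr(X<y)=\psi(y)\qquad(y\ge0).
\]
For small $\varepsilon>0$, define a population as follows. Let $U$ be uniform and let $S=1-U$. Given $U$, set $V=0$ with probability $1-R'(U)/\Lambda$. Otherwise draw, independently of $U$,
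\[
V=\begin{cases}
C(1-X/A)&\text{with probability }\Lambda\varepsilon^2/4\quad\text{(a blip)},\\
C\Lambda\varepsilon/A&\text{with the remaining probability}\quad\text{(background)}.
\end{cases}
\]
Every gain curve equals $R$. The score affects only the probability that $V>0$, and this probability is nondecreasing in $S$. Hence \eqref{eq:lr} holds.

Let $Q_n(u)$ be the probability that, among $n$ independent specimens, those with $U_i>u$ have total load above $C$. Each specimen is a blip with $U_i>u$ with probability $\theta\varepsilon^2/4$. It is a background specimen with $U_i>u$ with probability $\theta(1/\Lambda-\varepsilon^2/4)$. Let $M$ count the background specimens with $U_i>u$. Suppose that $\varepsilon\to0$ and $n\varepsilon\to y\in(0,\infty)$, and distinguish three cases by the number of blips with $U_i>u$.
\begin{itemize}
\item Two or more blips occur with probability $O(\varepsilon^2)$.
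\item Exactly one blip occurs with probability $\varepsilon\{y\theta/4+o(1)\}$. Given this event, $\Lambda\varepsilon M\to y\theta$ in probability, and the total exceeds $C$ exactly when $X<\Lambda\varepsilon M$. The contribution to $Q_n(u)$ is $\varepsilon\{\psi(y\theta)+o(1)\}$.
\item With no blip, the total exceeds $C$ only if $\Lambda\varepsilon M>A$. If $y<A$, this has probability exponentially small in $1/\varepsilon$, uniformly in $u$, by Hoeffding's inequality.
\end{itemize}
Thus $\liminf Q_n(u)/\varepsilon\ge\psi(y\theta)$ for every $y$. If $y<A$, then $Q_n(u)/\varepsilon\to\psi(y\theta)$, and $Q_n(u)/\varepsilon$ is bounded uniformly in $u$.

Now $G(n)=Q_n(0)$, and $1/y+\psi(y)\ge1$ for all $y>0$. Hence $\liminf\phi_\MP(n)/\varepsilon\ge1$ along any sequence with $n\varepsilon\to y\in(0,\infty)$. The same holds for $y=0$ because $\phi_\MP(n)\ge1/n$, and for $y=\infty$ because $G$ is nondecreasing and $\psi$ is unbounded. The choice $n=\lceil1/\varepsilon\rceil$ gives $\phi_\MP(n)/\varepsilon\to1$. Therefore $m/\varepsilon\to1$.

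Finally, take $K=\lceil x/\varepsilon\rceil$. Then $G(K)\to0$ and $\Pr(E_u)\le Q_{K-1}(u)$. By \eqref{eq:exact} and dominated convergence,
\[
\frac{\phi_\mMPA(K)}\varepsilon\le\frac{1+G(K)}{K\varepsilon}+\int_0^1\frac{Q_{K-1}(u)}\varepsilon\,du\longrightarrow\frac1x+\int_0^1\psi(x\theta)\,du ,
\]
which proves \eqref{eq:target}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

\begin{proof}
(a) Condition on the scores and label the members in the order used by mMPA, so that $S_1\ge\dots\ge S_K$. Reveal to the rule the unordered list of the $K$ loads, keeping the stopping criterion unchanged. This can only lower the optimal cost. Each arrangement $(v_1,\dots,v_K)$ of the list has conditional probability proportional to $\prod_if_{S_i}(v_i)$. We show by induction on $K$ that the order $1,\dots,K$ is optimal in every finite decision problem of this form.

There is nothing to prove if $K\le2$ or if the total is at most $C$. Otherwise, suppose that an optimal rule begins with member $j$. Whatever load is observed, the other members form a problem of the same type and of size $K-1$. By induction, it is optimal to retest them in increasing order of their labels. So the fixed order that moves $j$ to the front is optimal.

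For a fixed order, the number of retests is the number of $n\in\{0,\dots,K-2\}$ for which the remainder after $n$ retests exceeds $C$. Compare the order just found with $1,\dots,K$. Their remainders agree for $n=0$ and for $n\ge j$. For $1\le n<j$, they are $W+V_n$ and $W+V_j$ respectively, where $W=\sum_{i>n,\,i\ne j}V_i$. Condition on all loads other than $V_n$ and $V_j$. By \eqref{eq:lr}, member $n$ carries the larger of the two remaining loads with probability at least $1/2$. Hence $\Pr(W+V_n>C)\ge\Pr(W+V_j>C)$, and the order $1,\dots,K$ is optimal as well.

(b) Let $S$ be uniform on $(0,1)$, let $Z\sim\mathrm{Bernoulli}(p)$ be independent of $S$, and put $V=CZ(2+S)$. This population is stochastically ordered. For each $v\in[0,C]$, the event $\{V>v\}$ equals $\{Z=1\}$. So the lift is one and $m=D(p)$, and Theorem~\ref{thm:main} gives $\phi^*_\mMPA\ge\gamma(1)D(p)$.

With probability one, the $2^K$ subset sums of $2+S_1,\dots,2+S_K$ are distinct. The pool total and the scores then identify the failures. A rule that retests those members first makes $\min(\sum_iZ_i,K-1)$ retests, and its cost is $(1+Kp-p^K)/K$.
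\end{proof}

\end{document}
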